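# What cross-validation learns about causal order in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the Lasso for prediction along a given ordering of the variables tends to add small spurious edges. We determine what happens when cross-validation must also choose the ordering. Every ordering represents the same Gaussian distribution, but in high dimensions cross-validation is not indifferent among them. It acts as an information criterion that charges $\frac{2K}{K-1}\log p$ for each unit of an explicit complexity, which differs from the number of edges. This holds when all $p!$ orderings are searched. For polytrees the causal order minimizes the complexity, and cross-validation followed by pruning recovers the skeleton and colliders up to a vanishing fraction. For other sparse, faithful and well-conditioned models, it reverses an arbitrarily large fraction of the identifiable arrows, and pruning cannot repair the error. In those models, no symmetric convex penalty can both keep the arrows and predict competitively.

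## 1 Introduction

Held-out likelihood is the usual way to compare fitted models, and it is also used to compare causal structures [4, 8]. Whether this is justified is a basic question in structure learning. Building on Meinshausen and Bühlmann [12], Lyu, Tai, Kolar and Aragam [11] showed that a Lasso tuned for prediction is unlikely to select the correct neighborhood of a node. They applied this to undirected graphs, and to directed acyclic graphs (DAGs) with a given ordering. In such problems the damage is limited, because spurious edges can be removed in a second step [10].

The ordering, however, is the hard part of learning a DAG, and the choice of ordering is not analyzed in [11]. A wrong ordering produces reversed arrows and false edges with large coefficients. It is also unclear that prediction can say anything about the ordering, since all orderings predict equally well in the population.

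We study this problem for $K$-fold cross-validation (CV) and the scaled Lasso. Our conclusion is the following:

> *Cross-validation selects an ordering that minimizes the shrinkage bias of the Lasso. In a polytree this is the causal ordering. In other sparse models it can be nearly the opposite one.*

**Contributions.**

1. We determine the leading term of the best prediction risk over all orderings and penalties (Theorem 1).
2. We prove that CV estimates the risk with vanishing relative error, uniformly over all $p!$ orderings (Theorem 2). This identifies what CV selects (Corollary 3).
3. We deduce that CV learns polytrees (Theorem 4), and that it reverses arrows in a family of faithful models (Theorem 5).
4. We show that the conflict between prediction and causal order persists for all symmetric convex penalties, however they are tuned (Theorem 6).

## 2 Gaussian DAG models and structure learning

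Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$. Given an ordering $\pi$ of $[p]$, let $A_j$ be the set of predecessors of $j$. Regressing each variable on its predecessors gives
$$X_j=\theta_j^\top X+\sigma_j\varepsilon_j,$$
where $\theta_j$ is supported on $A_j$ and $\varepsilon_1,\dots,\varepsilon_p$ are independent standard normal variables. We suppress the dependence on $\pi$.

Write $\mathsf{pa}_j=\operatorname{supp}\theta_j$ and $s_j=|\mathsf{pa}_j|$. The DAG $G_\pi$ with these parent sets is the *minimal I-map* of $\pi$. It has $m(\pi)=\sum_js_j$ edges.

The data come from a linear structural equation model with DAG $G^*$. Thus $G^*=G_\pi$ for every topological order $\pi$ of $G^*$. The distribution is *faithful* if its conditional independences are exactly the d-separations of $G^*$. In that case the minimal I-maps with the fewest edges form the Markov equivalence class of $G^*$ [13]. Structure learning therefore amounts to finding a good ordering.

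## 3 Related work

In fixed dimension, leave-one-out CV of maximum likelihood fits is equivalent to AIC [18] and is inconsistent for model selection [15]. Corollary 3 is an analogue of this equivalence for the Lasso in high dimensions. Convergence rates for the cross-validated Lasso in a single regression appear in [7]. The comparison between CV and the prediction oracle in [11] is additive in the penalty. We need a relative comparison of risks, because all the competing risks may tend to zero.

For a single regression, Bellec [2] identified two sources of error, the *large signal bias* and the *noise barrier*; see also van de Geer [20]. Our nodewise complexity is this bias, squared and normalized, and our nodewise lower bounds use these two ideas. Celentano and Montanari [6] proved barriers for symmetric convex penalties in proportional asymptotics.

Scores with $\ell_0$ or concave penalties recover sparse DAGs in high dimensions [1, 21]. As in those papers, we use a beta-min condition across orderings. Jin et al. [9] showed that the $\ell_1$-penalized *training* score can prefer a wrong equivalence class, because it favors a small $\ell_1$ norm. The held-out score favors a different quantity, which involves the signs of the coefficients and the correlations among the regressors. Held-out Lasso fits are also used to construct orderings in [16]. We take all marginal variances to be one, so the variance artifacts of [14] play no role. We know of no earlier characterization of the ordering that minimizes the cross-validated likelihood.

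## 4 Main results

### 4.1 Estimation along an ordering

Let $\mathbf X$ be a matrix of $N$ independent observations. Given $(\pi,\lambda)$, we fit each node by the scaled, or square-root, Lasso [3, 19]:
$$\widehat\theta_j\in\operatorname*{arg\,min}_{\operatorname{supp}\theta\subseteq A_j}\ \frac{\|\mathbf X_j-\mathbf X\theta\|_2}{\sqrt N}+\lambda\|\theta\|_1,\qquad \widehat\sigma_j=\frac{\|\mathbf X_j-\mathbf X\widehat\theta_j\|_2}{\sqrt N}.\tag{1}$$
This is the ordinary Lasso with penalty $\lambda\widehat\sigma_j$, so one value of $\lambda$ serves all nodes.

We call $(\pi,\lambda)$ *admissible* if every node has a minimizer with at most $D$ nonzero entries. The choice $D=p$ imposes no restriction. The loss at a point $x$ and the prediction risk are
$$\operatorname{loss}(x)=\sum_j\Big\{\log\widehat\sigma_j^2+\frac{(x_j-\widehat\theta_j^\top x)^2}{\widehat\sigma_j^2}\Big\},\qquad \mathcal R(\pi,\lambda)=\mathsf E_{x\sim\mathcal N(0,\Sigma)}\operatorname{loss}(x)-\log\det\Sigma-p .$$
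The risk is twice the Kullback–Leibler divergence from the truth to the fit.

Let $q_j$ be the sign vector of $\theta_j$ on $\mathsf{pa}_j$, and let $\|u\|_\Sigma^2=u^\top\Sigma u$. For $u$ supported on $A_j$, put $\varphi_j(u)=-q_j^\top u_{\mathsf{pa}_j}-\|u_{A_j\setminus\mathsf{pa}_j}\|_1$. The *shrinkage complexity* of $\pi$ is
$$\mathcal C(\pi)=\sum_jc_j,\qquad \sqrt{c_j}=\max\{\varphi_j(u):\operatorname{supp}u\subseteq A_j,\ \|u\|_\Sigma\le1\}.$$

Write $\Sigma_U$ for a principal submatrix. For every $z\in[-1,1]^{A_j}$ that agrees with $q_j$ on $\mathsf{pa}_j$,
$$q_j^\top\Sigma_{\mathsf{pa}_j}^{-1}q_j\ \le\ c_j\ \le\ z^\top\Sigma_{A_j}^{-1}z.\tag{2}$$
The first inequality comes from restricting $u$ to $\mathsf{pa}_j$, and the second from $\varphi_j(u)\le-z^\top u$. The first is an equality under the irrepresentable condition. In particular,
$$m(\pi)/\sigma_{\max}(\Sigma)\le\mathcal C(\pi)\le m(\pi)/\sigma_{\min}(\Sigma).\tag{3}$$

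Let $\Pi$ be a deterministic set of orderings that contains a topological order of $G^*$. The main case is the set of all $p!$ orderings. Over $\pi\in\Pi$, let $d$ be the largest in-degree and let $\beta$ be the smallest absolute value of a nonzero coefficient. We let $n,p\to\infty$, with $\kappa$ and $\Delta$ fixed, and assume:

- **(A1)** $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. Every node of $G^*$ has between $1$ and $\Delta$ neighbors.
- **(A2)** $d\log p=o(n\beta^2)$.
- **(A3)** Either $D=p=o(n)$, or $d=o(D)$ and $D\log p=o(n)$.

Any sequence of models satisfying (A1) is covered if $n$ grows fast enough. If the connected components come from a fixed finite list of models, then (A2) says only that $\log p=o(n)$. A cap $D$ satisfying (A3) exists whenever (A1) and (A2) hold.

### 4.2 The prediction oracle

Put $\lambda_N=\sqrt{2\log p/N}$.

**Theorem 1.** *Assume (A1)–(A3) and $N\asymp n$. Fix $\eta\in(0,1/10]$ and $M>0$. The following hold with probability tending to one, and (a)–(c) hold simultaneously for all $\pi\in\Pi$.*

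*(a) Every admissible pair with $\lambda\le(1-\eta)\lambda_N$ has $\mathcal R\ge Mp\lambda_N^2$.*

*(b) Every admissible pair with $\lambda\ge\lambda_N/2$ has $\mathcal R\ge(1-\eta)\min(\lambda,2\lambda_N)^2\,\mathcal C(\pi)$.*

*(c) Every pair with $(1+\eta)\lambda_N\le\lambda\le2\lambda_N$ is admissible and has $\max_j\|\widehat\theta_j-\theta_j\|_2=o(\beta)$.*

*(d) For any given deterministic sequence $\pi\in\Pi$ and all $\lambda$ as in (c), $\mathcal R\le(1+\eta)\lambda^2\mathcal C(\pi)$.*

An oracle that minimizes the risk therefore takes $\lambda\sim\lambda_N$ and an ordering that asymptotically minimizes $\mathcal C$.

### 4.3 Cross-validation

Fix $K\ge2$ and split $n$ observations into $K$ equal folds. Let $\operatorname{CV}(\pi,\lambda)$ be the average loss of an observation under the fit that omits its fold. Let $\overline{\mathcal R}(\pi,\lambda)$ be the average risk of the $K$ fits. With $\widehat\Sigma_n$ the full-sample second moment matrix, put
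$$\lambda_0^2=\frac{2K}{K-1}\frac{\log p}{n},\qquad \operatorname{CV}_0=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\widehat\Sigma_n).$$
The term $\operatorname{CV}_0$ does not depend on $(\pi,\lambda)$.

Let $\Lambda\subset(0,\infty)$ be a deterministic grid of at most $e^p$ points, such that $\Lambda/\lambda_0$ becomes dense in $[1,2]$. The grid may also contain arbitrarily small or large values. The *candidates* are the pairs in $\Pi\times\Lambda$ that are admissible on all $K$ training samples. Let $(\widehat\pi,\widehat\lambda)$ be a candidate minimizing $\operatorname{CV}$.

**Theorem 2.** *Under (A1)–(A3),*
$$\max_{\text{candidates}}\left|\frac{\operatorname{CV}(\pi,\lambda)-\operatorname{CV}_0}{\overline{\mathcal R}(\pi,\lambda)}-1\right|\to0\quad\text{in probability}.$$

**Corollary 3.** *Under (A1)–(A3),*
$$\widehat\lambda/\lambda_0\to1\qquad\text{and}\qquad \mathcal C(\widehat\pi)\big/\min_{\pi\in\Pi}\mathcal C(\pi)\to1\qquad\text{in probability}.$$
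*The coefficients of the full-sample fit at $(\widehat\pi,\widehat\lambda)$ are uniformly within $o_P(\beta)$ of those of $G_{\widehat\pi}$. For any deterministic sequence $\pi\in\Pi$ with $m(\pi)=O(p)$,*
$$\min_\lambda\operatorname{CV}(\pi,\lambda)=\operatorname{CV}_0+(1+o_P(1))\,\frac{2K}{K-1}\frac{\log p}{n}\,\mathcal C(\pi).$$

Deleting the fitted coefficients below $\beta/2$ thus returns exactly $G_{\widehat\pi}$, with probability tending to one. Whether this graph is close to the truth depends on the minimizers of $\mathcal C$.

## 5 Application to causal structure

### 5.1 Polytrees

By (3) and Corollary 3, the edge count of $G_{\widehat\pi}$ is asymptotically within a factor $\sigma_{\max}(\Sigma)/\sigma_{\min}(\Sigma)$ of the minimum. This factor disappears when $G^*$ is a *polytree*, meaning that its skeleton is a forest.

**Theorem 4.** *Assume (A1)–(A3), and let $G^*$ be a polytree with $m^*$ edges. Then $\min_\pi\mathcal C(\pi)=m^*$ and $m(\widehat\pi)=m^*+o_P(p)$. If the distribution is faithful, then $G_{\widehat\pi}$ contains the skeleton of $G^*$. Moreover, all but $o_P(p)$ of the paths $i-j-l$ of $G^*$ have the same collider status in both graphs.*

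### 5.2 Reversal of identifiable arrows

Consider the DAG with arrows $H\to X_i\to Y$ for $i=1,\dots,k$, where $k\ge2$. Each arrow $X_i\to Y$ belongs to a v-structure, so its direction is identifiable.

**Theorem 5.** *For every $k\ge2$ there is a correlation matrix $\Sigma_0$, faithful to this DAG, with the following property. Let $X$ consist of $J\to\infty$ independent copies of $\mathcal N(0,\Sigma_0)$. Let $\Pi$ contain all orderings, and assume $\log p=o(n)$ and (A3). Then, in all but $o_P(J)$ copies, $G_{\widehat\pi}$ contains*

- *at least $k-1$ of the $k$ arrows $X_i\to Y$ in reversed direction, and*
- *all $\binom k2$ false edges $X_i-X_l$.*

*With probability tending to one, the fitted coefficients of these edges are bounded away from zero.*

Each copy has only $2k$ true edges. For large $k$, nearly every identifiable arrow is reversed, and nearly every edge that survives pruning is false.

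### 5.3 Other convex penalties

Call a fit *convex* if, for some ordering, each $\widehat\theta_j$ has at most $D$ nonzero entries and minimizes $\frac1{2n}\|\mathbf X_j-\mathbf X\theta\|_2^2+h_j(\theta)$ over $\mathbb R^{A_j}$. Here $h_j$ is any finite convex function that is invariant under permutations and sign changes of the coordinates. The ordering, the penalties $h_j$ and the fitted variances may depend on the data and on $\Sigma$ in any way. This covers the ordinary Lasso, the elastic net and SLOPE, and also ridge regression when $D=p$.

**Theorem 6.** *Given $k\ge2$, $\epsilon>0$ and $M>0$, the matrix $\Sigma_0$ in Theorem 5 can be chosen so that the following also holds with probability tending to one. Let $\mathcal R_{\mathrm{rev}}$ be the risk of (1) with $\lambda=1.1\lambda_n$ and the order $Y,X_1,\dots,X_k,H$ in every copy. Every convex fit that places $Y$ after two or more of its parents in at least $\epsilon J$ copies has risk at least $M\mathcal R_{\mathrm{rev}}$.*

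## 6 Proof overview

Below $\lambda_N$, false positives make the risk much larger than $p\lambda_N^2$. Above $\lambda_N$, they are negligible, and node $j$ pays its shrinkage bias $\lambda^2c_j$. The optimal risk is thus of order $p\log p/n$.

The difficulty is uniformity in the ordering. A union bound over orderings costs $\log(p!)/n$, which has the same order as the optimal risk. We avoid this cost in two steps.

**Step I: there are few minimal I-maps.** The number of DAGs with $O(p)$ edges is $e^{\Theta(p\log p)}$. Only $e^{O(p)}$ of them can be minimal I-maps of one distribution.

**Lemma 7.** *For every $\Sigma\succ0$ and every $m$, at most $2^{p+m}$ distinct graphs $G_\pi$ have $m$ edges.*

**Step II: there are few fitted models.** False positives depend on the whole ordering, and not only on $G_\pi$. We show that almost all of them lie in a sparse graph determined by $G_\pi$ and the training data. The fit is then determined by an acyclic orientation of that graph and a short list of exceptions.

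The second step uses the following lemma. Distances are measured in the graph of $\Sigma^{-1}$, whose degree is at most $\Delta^2$.

**Lemma 8.** *Assume (A1). For every $\xi>0$ there is a radius $\ell=\ell(\xi,\kappa)$ with the following property. Given $B\subseteq[p]$ and $v\in\mathbb R^p$, there is a set $I\supseteq B$ of nodes within distance $\ell$ of $B$ such that*
$$\|\Sigma_{I^c,I}\,v_I\|_2\le\xi\|v\|_2\qquad\text{and}\qquad\|v_I\|_\Sigma\le(1+\kappa\xi)\|v\|_\Sigma .$$

## 7 Conclusion

Cross-validation of the scaled Lasso ranks sparse orderings by shrinkage complexity. This ranking finds the causal structure of a polytree, but it can already fail when the skeleton consists of four-cycles.

Our results have three limits. The number of folds is fixed. Theorem 4 allows $o(p)$ errors, so it does not give exact recovery. Finally, when the graph has large diameter and all orderings are searched, $\beta$ is small and (A2) requires a large sample. Removing (A2) in that case remains open.

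## Appendix A. Proof of Theorem 1

Constants $C_0$ depend only on $\kappa$, $\Delta$, $K$ and the bounds on $N/n$. Constants $C,c$ may also depend on fixed auxiliary parameters such as $\eta$. All $o(\cdot)$ terms are uniform in $\pi,j,\lambda$. Unmarked norms are Euclidean or spectral.

The components of $G_\pi$ form the finest partition of the variables into independent groups, so they do not depend on $\pi$. By (A1) no node is isolated. Together with (3), this gives
$$p/2\le m(\pi)\le\kappa\,\mathcal C(\pi),\qquad \min_{\Pi}\mathcal C\le\kappa\Delta p.\tag{4}$$

Almost surely, any $\min(2D+1,p)$ columns of $\mathbf X$ are linearly independent. The objective in (1) is then strictly convex on any segment joining two $D$-sparse vectors. Hence it has at most one $D$-sparse minimizer over any given set of regressors.

Let $\widehat\Sigma=\mathbf X^\top\mathbf X/N$, and let $\boldsymbol\varepsilon_j\in\mathbb R^N$ contain the sample values of $\varepsilon_j$. Put
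$$w_j=\mathbf X^\top\boldsymbol\varepsilon_j/N,\qquad a_j=\|\boldsymbol\varepsilon_j\|^2/N-1 .$$
Both depend on $\pi$ only through $\mathsf{pa}_j$. Given a radius $\ell$, let $U_j$ be the set of predecessors of $j$ within distance $\ell$ of $\mathsf{pa}_j$, and put $\nu_j=\|(w_j)_{U_j}\|$.

**Lemma 9.** *Fix $\eta\in(0,1)$, $\alpha\in(0,1]$ and integers $L\ge1$, $\ell\ge0$. With probability tending to one, the following hold for all $\pi\in\Pi$.*

- *(E1) If $|U|=k\le4D$, then $\|\widehat\Sigma_U-\Sigma_U\|\le C_0\sqrt{k\log(ep/k)/N}=o(1)$.*
- *(E2) For every $j$, at most $C(s_j+1)p^{1-\alpha}$ indices $i$ satisfy both $\operatorname{Cov}(X_i,\varepsilon_j)=0$ and $|w_{ji}|>\sqrt{\alpha+\eta}\,\lambda_N$.*
- *(E3) All but $\eta p$ nodes $j$ have at least $L$ predecessors $i$ with $|w_{ji}|\ge(1-\eta)\lambda_N$.*
- *(E4) $\sum_j\nu_j^2\le Cm(\pi)/N$ and $\sum_ja_j^2\le C_0\min\{m(\pi),p\log p\}/N$.*

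The lemmas are proved in Appendix D. We work on these events, for finitely many choices of the parameters.

For an admissible fit, define
$$\delta_j=(\widehat\theta_j-\theta_j)/\sigma_j,\qquad r_j=\|\delta_j\|_\Sigma^2,\qquad\rho_j=\widehat\sigma_j/\sigma_j .$$
By (E1), $a_j=o(1)$ and $\rho_j^2=(1+o(1))(1+r_j)$. Comparison with $\theta=0$ in (1) gives $\widehat\sigma_j^2\le\widehat\Sigma_{jj}$. Since $1/\kappa\le\sigma_j^2\le1$, both $\rho_j$ and $r_j$ are at most $C_0$.

Expanding the residual sum of squares and using (E1) again, we get
$$\rho_j^2=1+r_j+a_j+o(\sqrt{r_j}).\tag{5}$$
The risk is $\mathcal R=\sum_j\{\log\rho_j^2+(1+r_j)/\rho_j^2-1\}$. Put $T=\sum_jr_j$ and $\mathcal L=\sum_j\log(1+r_j)$. The function $x-1-\log x$ is nonnegative, and it is $O((x-1)^2)$ near one. So (5) yields
$$\mathcal L\le T\le C_0\mathcal L,\qquad \mathcal L\le\mathcal R\le(1+o(1))T+C_0\textstyle\sum_ja_j^2.\tag{6}$$

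The KKT conditions are
$$w_{ji}-(\widehat\Sigma\delta_j)_i=\lambda\rho_j\zeta_i\quad(i\in A_j),\qquad\zeta\in\partial\|\widehat\theta_j\|_1.\tag{7}$$
We also use the following consequence of (E1): if $|F|\le D$, then
$$\|(\widehat\Sigma\delta_j)_F\|^2\le4\kappa r_j.\tag{8}$$
We prove (a) and (b) in the stronger form with $\mathcal L$ in place of $\mathcal R$.

**Part (a).** Apply (E3) with $\eta/4$, and let $j$ be one of the nodes it provides. There are at least $p/2$ of them.

If $\rho_j\le1+\eta/4$, then (7) gives $|(\widehat\Sigma\delta_j)_i|\ge\eta\lambda_N/2$ for $L$ indices. By (8),
$$r_j\ge L\eta^2\lambda_N^2/(16\kappa).$$
If $\rho_j>1+\eta/4$, then $r_j\ge\eta/4$ for large $n$, and the same bound holds because $\lambda_N\to0$. Sum over these nodes and take $L$ large.

**Part (b).** Put $\lambda'=\min(\lambda,2\lambda_N)$ and $r_j'=\min(r_j,\lambda'^2c_j)$. Since $c_j\le\kappa d$, we have $r'_j=o(1)$. Fix a small $\xi$ and take $\ell$ from Lemma 8. We claim that
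$$\sqrt{r_j'}+C_0\nu_j\ge(1-2\kappa\xi)\lambda'\sqrt{c_j}.\tag{9}$$
This is trivial if $s_j=0$. If $\widehat\theta_j$ does not have signs $q_j$ on $\mathsf{pa}_j$, then $r_j\ge\beta^2/\kappa\ge\lambda'^2c_j$ by (A2), and (9) follows.

In the remaining case, $-\zeta^\top u\ge\varphi_j(u)$ for every $u$ supported on $A_j$. Apply Lemma 8 with $B=\mathsf{pa}_j$ to the maximizer defining $c_j$. Deleting coordinates outside $\mathsf{pa}_j$ does not decrease $\varphi_j$. We obtain $u$ supported on $U_j$ with $\varphi_j(u)\ge\sqrt{c_j}$ and $\|u\|_\Sigma\le1+\kappa\xi$. Multiplying (7) by $-u$ gives
$$\lambda\rho_j\sqrt{c_j}\le u^\top\widehat\Sigma\delta_j-u^\top w_j\le(1+\kappa\xi+o(1))\sqrt{r_j}+C_0\nu_j .$$
Since $\rho_j\ge1-o(1)$, this proves (9).

By (E4) and (4), $\sum_j\nu_j^2=o(\lambda_N^2\mathcal C(\pi))$. Apply Minkowski's inequality to (9), and use $\mathcal L\ge(1-o(1))\sum_jr_j'$. For $\xi$ small this proves (b).

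**Part (c).** For the moment, let $\widehat\theta_j$ minimize (1) among $D$-sparse vectors. The bounds on $\rho_j$ and inequality (8) remain valid, and (7) holds on the support of $\widehat\theta_j$.

Convexity gives $\|\theta_j\|_1-\|\widehat\theta_j\|_1\le\sigma_j\varphi_j(\delta_j)$. Comparing objective values at $\widehat\theta_j$ and $\theta_j$, we get $\rho_j-\sqrt{1+a_j}\le\lambda\varphi_j(\delta_j)$. Multiply this by $2\bar\rho=\rho_j+\sqrt{1+a_j}$ to obtain
$$\delta_j^\top\widehat\Sigma\delta_j\le2w_j^\top\delta_j+2\lambda\bar\rho\,\varphi_j(\delta_j),\qquad1-o(1)\le\bar\rho\le C_0.$$

Let $E=\mathsf{pa}_j\cup\{i\in A_j:|w_{ji}|>(1+\eta/2)\lambda_N\}$. Coordinates outside $E$ contribute a nonpositive amount to the right side. By (E2) with $\alpha=1$, $|E|\le C(s_j+1)$.

On $A_j$ we have $w_j=(\widehat\Sigma-\Sigma)(\mathbf e_j-\theta_j)/\sigma_j$, where $\mathbf e_j$ is a coordinate vector. So (E1) gives $\|(w_j)_E\|\le C\lambda_N\sqrt{s_j+1}$. It follows that
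$$r_j\le C\lambda_N^2(s_j+1)=o(\beta^2).\tag{10}$$

Each active coordinate outside $E$ has $|(\widehat\Sigma\delta_j)_i|\ge\eta\lambda_N/4$. By (8) and (10), $\widehat\theta_j$ has at most $C(s_j+1)$ nonzero entries. Thus either $D=p$, or fewer than $D$ entries are nonzero. In both cases each coordinate can be varied without violating the cap. Hence (7) holds on all of $A_j$, and $\widehat\theta_j$ solves (1).

**Part (d).** By (10), $\rho_j=1+o(1)$. Multiplying (7) by $\delta_j$ and using convexity gives
$$\delta_j^\top\widehat\Sigma\delta_j\le w_j^\top\delta_j+\lambda\rho_j\varphi_j(\delta_j).$$
Apply Lemma 8 to $\delta_j$ with $B=\mathsf{pa}_j$. Then
$$\varphi_j(\delta_j)=\varphi_j((\delta_j)_I)-\|(\delta_j)_{I^c}\|_1\le(1+\kappa\xi)\sqrt{c_jr_j}-\|(\delta_j)_{I^c}\|_1 .$$
With $\omega_j^2=\sum_{i\in A_j}(|w_{ji}|-(1+\eta/2)\lambda_N)_+^2$, we conclude that
$$\sqrt{r_j}\le(1+\kappa\xi+o(1))\lambda\sqrt{c_j}+C_0(\nu_j+\omega_j).$$

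For $i\in A_j$, the law of $w_{ji}$ given $\mathbf X_i$ is $\mathcal N(0,\widehat\Sigma_{ii}/N)$. A standard normal $g$ satisfies $\mathsf E(|g|-t)_+^2\le e^{-t^2/2}$. So each term of $\omega_j^2$, restricted to the event $\widehat\Sigma_{ii}\le1+\eta/2$, has mean at most $2/(Np)$. For the given $\pi$, it follows that $\sum_j\omega_j^2=O_P(p/N)$.

By (E4) and (4), $\sum_j(\nu_j^2+\omega_j^2+a_j^2)=o_P(\lambda_N^2\mathcal C(\pi))$. Minkowski's inequality and (6) finish the proof. ∎

## Appendix B. Proof of Theorem 2

Fix one fold and $\eta\in(0,1/10]$. We use the notation of Appendix A for the training sample, so $\lambda_N=\lambda_0$. A superscript $v$ refers to the validation sample, of size $n_v=n/K$. We assume (E1) and (E4) for that sample too.

**Expansion of the loss.** Let $g_j=\langle\boldsymbol\varepsilon_j^v,\mathbf X^v\delta_j\rangle/n_v$. The average validation loss at node $j$ is
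$$\log\sigma_j^2+\log\rho_j^2+\{1+a_j^v-2g_j+r_j+o(r_j)\}/\rho_j^2 .$$
For every ordering,
$$\sum_j(\log\sigma_j^2+1+a_j^v)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\widehat\Sigma^v).$$
This quantity averages to $\operatorname{CV}_0$ over the folds. Subtracting it and $\mathcal R$ from the validation loss leaves
$$\sum_ja_j^v(\rho_j^{-2}-1)-2Z/n_v+o(T),\qquad Z=\sum_j\langle\boldsymbol\varepsilon_j^v,\mathbf X^v\delta_j\rangle/\rho_j^2.\tag{11}$$
By (6), it suffices to bound the absolute value of (11) by $C_0\sqrt\eta\,T$, uniformly over candidates.

Call $\lambda$ *small* if $\lambda\le(1-\eta)\lambda_0$, and *large* otherwise. Parts (a) and (b) of Theorem 1, which were proved for $\mathcal L$, give
$$T\ge p\lambda_0^2/\eta\quad(\lambda\text{ small}),\qquad T\ge\lambda_0^2m(\pi)/(2\kappa)\quad(\lambda\text{ large}).\tag{12}$$
By (5), the first sum in (11) is at most $C_0\sum_j\{a_j^2+(a_j^v)^2\}+o(T)$ in absolute value. By (E4) and (12), this is at most $C_0\eta T$.

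It remains to bound $Z$. Condition on the training sample, and reveal the validation columns in the order $\pi$. The vector $\mathbf X^v\delta_j$ is known before step $j$, and $\boldsymbol\varepsilon_j^v$ is then standard normal. Hence $\mathsf E\exp(tZ-t^2Q/2)=1$ for every $t$, where $Q=\sum_j\|\mathbf X^v\delta_j\|^2/\rho_j^4$. Therefore
$$\mathsf{Pr}\big(|Z|>\sqrt\eta\,Q/2+x/\sqrt\eta\big)\le2e^{-x}.\tag{13}$$

On (E1), $Q\le2n_vT$. So it is enough to apply a union bound to (13) with values $x\le C_0\eta nT$. Note that $Z$ and $Q$ depend on $\pi$ only through $G_\pi$ and the fit.

**Case I: $\lambda$ is small.** Take $x=p\log p+2p$. This covers all of the at most $p!\,e^p$ pairs, and $x\le C_0\eta nT$ by (12).

**Case II: $\lambda$ is large.** Define
$$B_j=\mathsf{pa}_j\cup\{i:\operatorname{Cov}(X_i,\varepsilon_j)=0,\ |w_{ji}|>(1-2\eta)\lambda_0\}.$$
By (E2) with $\alpha=1-5\eta$, we have $|B_j|\le C(s_j+1)p^{5\eta}$.

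Take $\ell$ from Lemma 8, for a small $\xi$ chosen below. Let $\mathcal H$ be the undirected graph that joins each $j$ to all other nodes within distance $\ell$ of $B_j$. Given the training sample, $\mathcal H$ depends only on $G_\pi$. It has at most $Cm(\pi)p^{5\eta}$ edges.

Call a fitted edge *exceptional* if it is not in $\mathcal H$. We claim that the number $f$ of exceptional edges satisfies
$$f\le\eta T/\lambda_0^2.\tag{14}$$
Apply Lemma 8 to $\delta=\delta_j$ with $B=B_j$, and let $F=\operatorname{supp}\widehat\theta_j\setminus I$. This set contains every exceptional parent of $j$. Since $\mathsf{pa}_j\subseteq I$, the vector $\delta_{I^c}$ has support $F$ and the same signs there as $\widehat\theta_j$.

For $i\in F$ we have $|w_{ji}|\le(1-2\eta)\lambda_0$, while $\lambda\rho_j\ge(1-3\eta/2)\lambda_0$. So (7) gives
$$\operatorname{sign}(\delta_i)\,(\widehat\Sigma\delta)_i\le-\eta\lambda_0/2\qquad(i\in F).\tag{15}$$
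Write $(\widehat\Sigma\delta)_F=\widehat\Sigma_F\delta_F+y$, with $y=\widehat\Sigma_{F,I}\delta_I$. Lemma 8 and (E1) give $\|y\|\le2\xi\|\delta\|$.

By (15), $\delta_F^\top(\widehat\Sigma_F\delta_F+y)\le0$, and so $\|\delta_F\|\le2\kappa\|y\|$. Thus $\|(\widehat\Sigma\delta)_F\|\le C_0\xi\sqrt{r_j}$. Using (15) again, $|F|\le C_0\xi^2r_j/(\eta\lambda_0)^2$. A small choice of $\xi$ proves (14).

The ordering $\pi$ orients $\mathcal H$ acyclically. This orientation and the exceptional edges specify, for each $j$, a subset of $A_j$ that contains $\operatorname{supp}\widehat\theta_j$. The fit is the unique $D$-sparse minimizer of (1) on that subset. Hence the fit is determined by $\lambda$, the graph $G_\pi$, the orientation and the exceptional edges.

An acyclic orientation is determined by its out-degrees. Indeed, two distinct orientations with equal out-degrees differ on a set of edges that contains a directed cycle. By the arithmetic–geometric mean inequality, the number of acyclic orientations of $\mathcal H$ is at most
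$$\prod_j(1+\deg_{\mathcal H}j)\le\big(1+Cm(\pi)p^{5\eta-1}\big)^p\le\exp\{5\eta p\log p+Cm(\pi)\}.$$

There are at most $e^p$ penalties, $2^{p+m}$ graphs with $m$ edges, and $p^{2f}$ sets of $f$ exceptional edges. Take
$$x=5\eta p\log p+C'm(\pi)+3f\log p$$
with $C'$ large. Since $m(\pi)\ge p/2$, the sum of $2e^{-x}$ over all these descriptions tends to zero. By (4), (12) and (14), $x\le C_0\eta nT+o(nT)$, as required.

Average over the $K$ folds and let $\eta\downarrow0$. ∎

**Proof of Corollary 3.** Take a deterministic minimizer of $\mathcal C$ and grid points slightly above $\lambda_0$. Parts (c) and (d) of Theorem 1, together with Theorem 2, give
$$\overline{\mathcal R}(\widehat\pi,\widehat\lambda)\le(1+o_P(1))\lambda_0^2\min_\Pi\mathcal C.$$
By (4), the right side is $O_P(p\lambda_0^2)$. Part (a) therefore gives $\widehat\lambda\ge(1-o_P(1))\lambda_0$. Part (b) then gives both stated limits.

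The same argument applied to a single ordering with $O(p)$ edges gives the formula for $\min_\lambda\operatorname{CV}$. Finally, $\widehat\lambda/\lambda_n\to\sqrt{K/(K-1)}\in(1,2)$, so part (c) applies to the full sample. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 4

Fix $\pi$ and $j$. The components of $G_\pi$ restricted to $A_j$ are mutually independent. Suppose that $\mathsf{pa}_j$ meets $k_j$ of them. Then $\Sigma_{\mathsf{pa}_j}$ is block diagonal with $k_j$ blocks.

A block of size $t$ has trace $t$. Its largest eigenvalue $\mu\le\kappa$ therefore satisfies $t-\mu\ge(t-1)/\kappa$. The block contributes at least $t/\mu\ge1+(t-1)/\kappa^2$ to the left side of (2). Hence
$$c_j\ge k_j+(s_j-k_j)/\kappa^2 .$$
Adding node $j$ changes the number of components by $1-k_j$. So $\sum_jk_j$ equals $p$ minus the number of components, which is $m^*$ for a polytree. It follows that
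$$\mathcal C(\pi)\ge m^*+(m(\pi)-m^*)/\kappa^2\ge m^*.\tag{16}$$

In a topological order of $G^*$, the parents of $j$ lie in distinct components of $G^*$ restricted to $A_j$. The vector $z=\Sigma_{A_j,\mathsf{pa}_j}q_j$ is then allowed in (2), and it gives $c_j\le s_j$. Thus $\min\mathcal C=m^*$. Corollary 3 and (16) give $m(\widehat\pi)=m^*+o_P(p)$.

Now assume faithfulness. Two nodes $i,l$ that are nonadjacent in $G_{\widehat\pi}$ are d-separated there by some set $W$. The same set d-separates them in $G^*$. This proves the inclusion of skeletons.

If in addition $i-j-l$ is a path of $G^*$, then in either graph $j$ is a collider exactly when $j\notin W$. So the status can differ only if $i-l$ is an extra edge. In a forest, each extra edge affects at most one such path. ∎

### C.2 Proof of Theorem 5

Fix distinct nonzero numbers $b_1,\dots,b_k$ with sum zero. Let $H,e_0,e_1,\dots,e_k$ be independent standard normal variables. Define
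$$X_i=\sqrt{1-\tau^2}\,H+\tau e_i,\qquad Y=\frac\gamma\tau\sum_{i=1}^kb_iX_i+\sigma e_0,\qquad\sigma^2=1-\gamma^2\|b\|^2 .$$
We choose $\tau$ small, and then $\gamma>0$ small. Write $X_0=H$ and $b_0=0$. All variables have unit variance. The correlations among $X_0,\dots,X_k$ lie in $[1-\tau^2,1]$, and $\operatorname{Cov}(Y,X_i)=\gamma\tau b_i$.

*Orders in which $Y$ has at least two predecessors.* Suppose that the regression coefficients $\theta$ of $Y$ are all nonnegative. The normal equations give $\gamma\tau b_i\in[(1-\tau^2)\|\theta\|_1,\|\theta\|_1]$ for every predecessor $i$. Any two predecessors then satisfy $|b_i-b_l|\le\tau^2\|b\|_\infty/(1-\tau^2)$, which is false for small $\tau$. The same argument excludes coefficients that are all nonpositive.

So two parents $X_i,X_l$ of $Y$ have coefficients of opposite signs. Taking $u$ proportional to $\mathbf e_i-\mathbf e_l$, we find
$$c_Y\ge4/\operatorname{Var}(X_i-X_l)>1/\tau^2,\qquad\text{since }\operatorname{Var}(X_i-X_l)<3\tau^2.\tag{17}$$

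*The order $Y,X_1,\dots,X_k,H$.* At $\gamma=0$, every regression coefficient on an earlier $X_i$ is strictly positive. This persists for small $\gamma$.

For $t\in[-1,1]$, the variable $V=H/\sqrt{1-\tau^2}+te_0/\sigma$ has covariance $t$ with $Y$, and covariance $1$ with each of $X_1,\dots,X_k$. With $z=(t,1,\dots,1)$, projecting $V$ onto the predecessors gives $z^\top\Sigma_{A_j}^{-1}z\le\operatorname{Var}V<3$. By (2), this order has complexity below $3(k+1)$.

The sign conditions and strict inequalities above survive small changes of the covariance matrix. Unfaithful parameters form a null set [17, Theorem 3.2], and rescaling preserves faithfulness. We can therefore perturb the model to obtain a faithful correlation matrix $\Sigma_0$.

Require also that $1/\tau^2\ge3(k+1)+1$. The complexity is additive over independent copies. By (17), each copy in which $Y$ has at least two predecessors from that copy exceeds the minimal complexity by at least one. By Corollary 3, there are $o_P(J)$ such copies.

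In every other copy, at least $k-1$ of the $X_i$ follow $Y$. By faithfulness, each of these has $Y$ as a parent. The later member of any pair $X_i,X_l$ also follows $Y$, and conditioning on $Y$ d-connects the pair. So the pair is adjacent. Finally, $\beta$ is constant, and Corollary 3 gives the claim about the fitted coefficients. ∎

### C.3 Proof of Theorem 6

Use Lemma 9 on the full sample, with $\ell=0$, $\eta\le1/4$ small and $L$ large. By (E4), all but $o(p)$ nodes have $\nu_j\le\lambda_n/4$. For any fit in the theorem, at least $\epsilon J/2$ of the nodes $j=Y$ in question satisfy both this bound and the conclusion of (E3). We show that each of them has
$$r_j\ge\lambda_n^2/(16\tau^2).\tag{18}$$

We may assume $\|\widehat\theta_j-\theta_j\|_\infty<\beta/2$, since otherwise $r_j$ is bounded away from zero. The fitted coefficients of the parents then have the correct signs, and they exceed all the others in absolute value.

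Let $y=(w_j-\widehat\Sigma\delta_j)_{A_j}$, so that $\sigma_jy\in\partial h_j(\widehat\theta_j)$. Invariance of $h_j$ gives $y^\top P\widehat\theta_j\le y^\top\widehat\theta_j$ for every signed permutation matrix $P$. Hence $y_i\widehat\theta_{ji}\ge0$, and $|y_i|\ge|y_l|$ whenever $|\widehat\theta_{ji}|>|\widehat\theta_{jl}|$.

At least $L-k-1$ predecessors $l\notin\mathsf{pa}_j$ have $|w_{jl}|\ge3\lambda_n/4$. If all of them have $|y_l|\le\lambda_n/2$, then (8) gives (18) for $L$ large.

Otherwise every parent has $|y_i|>\lambda_n/2$. For the two parents $i,l$ with opposite signs in (17),
$$\lambda_n<|y_i-y_l|\le2\nu_j+|(\mathbf e_i-\mathbf e_l)^\top\widehat\Sigma\delta_j|\le\lambda_n/2+2\tau\sqrt{r_j}.$$
This proves (18).

For any fitted variances, $\mathcal R\ge\sum_j\log(1+r_j)\ge\epsilon J\lambda_n^2/(40\tau^2)$. Theorem 1(d) gives $\mathcal R_{\mathrm{rev}}\le4(k+1)J\lambda_n^2$. Choose $\tau$ with $\tau^2\le\epsilon/(160(k+1)M)$. ∎

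## Appendix D. Omitted proofs

### D.1 Proof of Lemma 7

We peel $G=G_\pi$ in layers, as in the Cartier–Foata normal form [5]. Put $V_0=[p]$. Let $S_t$ be the set of sinks of $G$ restricted to $V_t$, and put $V_{t+1}=V_t\setminus S_t$.

Each $V_t$ is closed under taking parents. So a node $j\in S_t$ has no proper descendant in $V_t$, and $\varepsilon_j$ is independent of $X_{V_t\setminus\{j\}}$. It follows that $\mathsf{pa}_j$ is the support of the regression of $X_j$ on $X_{V_t\setminus\{j\}}$. Thus $\Sigma$, $V_t$ and $S_t$ determine all edges into $S_t$.

Every node of $S_{t+1}$ is the tail of one of these edges. Hence one bit per edge specifies $S_{t+1}$. Starting with $p$ bits for $S_0$, we reconstruct $G$ from $p+m$ bits. ∎

### D.2 Proof of Lemma 8

Choose a polynomial $P$ of degree $h\ge1$ with $|P(x)-1/x|\le\xi/2$ on $[1/\kappa,\kappa]$. Then $\Gamma=P(\Sigma^{-1})$ satisfies $\|\Gamma-\Sigma\|\le\xi/2$. Its entries vanish between nodes at distance more than $h$.

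For $t=1,\dots,t_0$, consider the disjoint shells of nodes whose distance from $B$ lies in $((t-1)h,th]$. On one of them, $v$ has norm at most $\|v\|/\sqrt{t_0}$. For that $t$, let $I$ be the set of nodes within distance $th$ of $B$.

Only this shell contributes to $\Gamma_{I^c,I}v_I$. Therefore
$$\|\Sigma_{I^c,I}v_I\|\le\big(\xi/2+(\kappa+\xi)/\sqrt{t_0}\big)\|v\|\le\xi\|v\|$$
for $t_0$ large. Finally,
$$\|v_I\|_\Sigma^2\le\|v\|_\Sigma^2+2\xi\|v\|^2\le(1+\kappa\xi)^2\|v\|_\Sigma^2 .\qquad∎$$

### D.3 Proof of Lemma 9

We use standard Gaussian facts from [22]. Write $z_i=\sqrt N\,w_{ji}$ and $t_p=\sqrt{2\log p}$.

**(E1).** For a fixed $U$ of size $k$, and $k+x\le N$, we have $\|\widehat\Sigma_U-\Sigma_U\|\le C_0\sqrt{(k+x)/N}$ with probability at least $1-2e^{-x}$. Take $x=2k\log(ep/k)$, which is $o(N)$ by (A3), and sum over $U$.

**(E2).** Fix $j$ and a possible parent set, of size $s\le d$. Condition on the columns whose variables are uncorrelated with $\varepsilon_j$, and suppose that they satisfy (E1). The vector $\boldsymbol\varepsilon_j$ is still standard normal.

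Split these columns into at most $3p^{1-\alpha}$ groups of size at most $p^\alpha$. For one group, let $W$ be the Euclidean norm of the largest $D$ values among the numbers $(|z_i|-t_p(\alpha\widehat\Sigma_{ii})^{1/2})_+$. Then $\mathsf EW^2\le2$, and $W$ is $\sqrt{2\kappa}$-Lipschitz in $\boldsymbol\varepsilon_j$.

By Gaussian concentration, $W^2\le C_0(s+1)\log p$ except with probability $p^{-3(s+1)}$. This allows a union bound over nodes, parent sets and groups.

Each index counted in (E2) has squared excess at least $c\log p$. So the number $k$ of such indices in a group satisfies $\min(k,D)\le C(s+1)$. By (A3), $k\le C(s+1)$. Sum over the groups.

**(E3).** We may increase $L$. Fix $\pi$ and reveal the columns in that order. Consider a node $j$ with at least $\eta p/2$ predecessors, whose columns satisfy (E1).

Each row of $\Sigma$ has norm at most $\kappa$. A greedy choice therefore gives $cp$ predecessors whose pairwise correlations are at most $\eta/8$ in absolute value. Split them into $2L$ groups of nearly equal size.

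Given the past, distinct chosen indices satisfy $\mathsf E(z_i-z_l)^2\ge2(1-\eta/4)$. By the Sudakov–Fernique inequality, the maximum of $z_i$ over each group has mean at least $(1-\eta/2)t_p$.

If fewer than $L$ predecessors have $|z_i|\ge(1-\eta)t_p$, then some $L$ group maxima have an average below $(1-\eta)t_p$. Such an average is $\sqrt{2\kappa/L}$-Lipschitz in $\boldsymbol\varepsilon_j$. So this failure has conditional probability at most $4^Lp^{-\eta^2L/(8\kappa)}$.

The probability that at least $\eta p/2$ nodes fail in this way is at most
$$2^p\big(4^Lp^{-\eta^2L/(8\kappa)}\big)^{\eta p/2}.$$
For $L\ge32\kappa/\eta^3$, this is $o(1/p!)$. Sum over $\pi$.

**(E4).** Fix $\pi$ with $m(\pi)=m$, and let $P_j$ project onto the span of the columns in $U_j$. Bounded degree gives $|U_j|\le Cs_j$. On (E1), $N\nu_j^2\le2\kappa\|P_j\boldsymbol\varepsilon_j\|^2$.

Revealing the columns in order shows that $\sum_j\|P_j\boldsymbol\varepsilon_j\|^2$ is chi-squared with at most $Cm$ degrees of freedom. This variable depends only on $G_\pi$ and the sets $U_j$. By Lemma 7, there are at most $2^{p+m}2^{Cm}$ choices for these. A chi-squared tail bound, summed over the choices and over $m\ge p/2$, gives the first claim.

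For fixed $\pi$, the variables $N\min(a_j^2,1)$ are independent, with tails bounded by $2e^{-x/8}$. Their sum is therefore at most $C_0(p+x)$, except with probability $e^{-x}$. Take one union bound over the graphs $G_\pi$, using Lemma 7, and another over the $p!$ orderings. On (E1) we have $|a_j|\le1$, which gives the second claim. ∎
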